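# Linear Convergence of Linearly Coupled Block Coordinate Descent at the Uncoupled Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random block coordinate descent for $n$ bounded variables coupled by $m$ linear equalities. Under the proximal-PL inequality, She and Schmidt proved the rate $1-\mu/(|B|L)$, where the number $|B|$ of candidate blocks is $\binom{n}{m+1}$ in general. We give a feasible method for which $|B|$ is replaced by an absolute constant times $n$, the order known for problems with no equality constraints. It uses blocks of size $O(m\log n)$, and $L$ only has to bound the curvature on such blocks. The result requires no convexity, no non-degeneracy of the solution and no condition number of the constraint matrix. For sequential minimal optimization (SMO) we also give a simple descent method with rate $1-\mu/(32nL)$ that reads at most $2+\ln n$ partial derivatives per iteration on average.

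## 1 Motivation

An unregularized bias adds one linear equality to the dual of a support vector machine (SVM), and SMO [11] preserves this equality by moving two variables at a time. She and Schmidt [14] showed that random SMO converges linearly without strong convexity, and that the same holds for $m$ equalities with blocks of size $m+1$. Their bound is $O(n^2\kappa\log(1/\varepsilon))$ iterations for SMO and $O(\binom n{m+1}\kappa\log(1/\varepsilon))$ in general, where $\kappa$ is a condition number. Without the equalities, random coordinate descent needs only $O(n\kappa\log(1/\varepsilon))$ iterations [5].

This work closes the gap in iteration count for every $m$ (Theorem 1). For SMO it lowers the number of partial derivatives and pair updates from order $n^2$ to order $n\log n$, with the same $\kappa$ (Theorem 2). Both results change the way blocks are selected, and we show that such a change is necessary (Proposition 1).

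## 2 Problem Definition

We consider

$$\min_{x\in\mathcal X} f(x),\qquad \mathcal X=\{x\mid l\le x\le u,\ Ax=b\}. \tag{1}$$

The matrix $A\in\mathbb R^{m\times n}$ has columns $a_j$ and rank $m$, with $1\le m<n$. The bounds satisfy $-\infty\le l_j<u_j\le\infty$. The function $f$ is differentiable and has a finite infimum $f^*$ on $\mathcal X$. For $L>0$ define

$$Q_x(y)=\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2,\qquad D(x)=-\min_{y\in\mathcal X}Q_x(y). \tag{2}$$

We call $f$ *$(L,\tau)$-smooth* if

$$f(y)\le f(x)+Q_x(y)\quad\text{whenever }x,y\in\mathcal X\text{ differ in at most }\tau\text{ coordinates}. \tag{3}$$

As in [14], we assume the proximal-PL inequality [5] with the same $L$. In our notation it reads

$$D(x)\ge\frac{\mu}{L}\,(f(x)-f^*)\quad\text{for all }x\in\mathcal X. \tag{4}$$

We decrease $\mu>0$ if necessary so that $\kappa=L/\mu\ge1$.

Suppose $f$ is convex and $f(x)-f^*\ge\frac\sigma2\operatorname{dist}(x,X^*)^2$, where $X^*$ is the solution set, as holds for the SVM dual [9]. Then (4) holds for every $L$, with $\kappa=\max\{2,4L/\sigma\}$. To see this, minimize $Q_x$ on the segment from $x$ to its nearest solution.

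A global Lipschitz constant of $\nabla f$ satisfies (3) for every $\tau$, so this setting contains that of [14]. The case of interest is a block constant, since with a global constant one could simply take projected-gradient steps. For a kernel with unit diagonal, the constant for pairs is at most $2$, while the global constant can be of order $n$. The proof in [14] also works with a block constant, and this is how its rate is stated in [12].

## 3 Block Coordinate Descent for Linearly Coupled Constraints

A sampled coordinate can move only if other coordinates restore $Ax=b$, and those coordinates may be stuck at their bounds. We therefore carry small *reserves* of variables from one iteration to the next and keep them away from their bounds. Two notions measure how much movement a reserve can absorb.

**Definition 1.** *For a finite family $v=(v_j)$ of vectors in $\mathbb R^m$, let*

$$\Lambda(v)=\inf_{R\text{ invertible}}\Big\{\sum_j\|Rv_j\|-\ln|\det R|\Big\}. \tag{5}$$

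*This is $-\infty$ if $v$ does not span $\mathbb R^m$. Otherwise, fix a minimizer $R$ and write $Rv_j=w_jp_j$ with $w_j\ge0$ and $\|p_j\|=1$. The $w_j$ are the Lewis weights of $v$.*

**Definition 2.** *For $\rho>0$, the slack of variable $j$ at $t\in(l_j,u_j)$ is*

$$s_j^\rho(t)=\Big(\frac1\rho+\frac1{t-l_j}+\frac1{u_j-t}\Big)^{-1},$$

*and it is $0$ at a finite bound. We also write $\operatorname{dist}_j(t)=\min\{t-l_j,u_j-t\}$.*

As an infimum of affine functions, $\theta\mapsto\Lambda((\theta_jv_j)_j)$ is concave, upper semicontinuous and nondecreasing on $\theta\ge0$. In the next lemma, part (a) is due to Lewis [8], and the determinant inequality used for (b) is due to Ball [2].

**Lemma 1.** *Let $v$ span $\mathbb R^m$.*

*(a) The infimum in (5) is attained and $\sum_jw_jp_jp_j^T=\mathbb I$. Hence $w_j\le1$ and $\sum_jw_j=m$. If $v$ consists of the columns of a square matrix $Z$, then $\Lambda(v)=m+\ln|\det Z|$.*

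*(b) Let $v'$ be obtained by scaling each $v_j$ by $\theta_j\in(0,3/2]$ and appending a vector $a$, possibly zero. Then*

$$\Lambda(v')\ge\Lambda(v)+\sum_jw_j\ln\theta_j+\ln\big(1+\tfrac23\|Ra\|\big).$$

*(c) Deleting a vector with $w_j\le1/2$ lowers $\Lambda$ by at most $2w_j$.*

*Proof.* The sum in (5) is a norm of $R$. The objective therefore diverges as $R$ grows or approaches a singular matrix, so a minimizer exists. Differentiating along $(\mathbb I+tE)R$ gives $\sum_jw_jp_j^TEp_j=\operatorname{tr}E$ for every $E$, which is the identity in (a). It follows that $\Lambda(v)=m-\ln|\det R|$. With exactly $m$ vectors, all weights equal $1$ and $RZ$ is orthogonal. This proves (a).

Now take any family $v'$ and write $Rv'_j=\beta_jp'_j$ with $\beta_j\ge0$ and $\|p'_j\|=1$. Suppose that $M=\sum_j\beta_jp'_jp_j'^T\succ0$. Every invertible matrix has the form $OHR$ with $O$ orthogonal and $H\succ0$. Since $\|Hp\|\ge p^THp$ for unit $p$, the objective for $v'$ at this matrix is at least $\operatorname{tr}(HM)-\ln\det H-\ln|\det R|$. This is smallest at $H=M^{-1}$, so

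$$\Lambda(v')\ge\Lambda(v)+\ln\det M. \tag{6}$$

For (c), we have $\det M=1-w_j\ge e^{-2w_j}$.

For (b), let $M_0=\sum_j\theta_jw_jp_jp_j^T\preceq\frac32\mathbb I$. Appending $a$ adds a rank-one term of trace $\|Ra\|$, so $\det M\ge(1+\frac23\|Ra\|)\det M_0$. For each unit eigenvector $e$ of $M_0$, part (a) and Jensen's inequality give $\ln(e^TM_0e)\ge\sum_jw_j\langle p_j,e\rangle^2\ln\theta_j$. Summing over an orthonormal eigenbasis gives $\ln\det M_0\ge\sum_jw_j\ln\theta_j$. ∎

**Lemma 2.** *The function $s=s_j^\rho$ is concave, and $\frac13\min\{\rho,\operatorname{dist}_j\}\le s\le\min\{\rho,\operatorname{dist}_j\}$. For $\rho'\le\rho$ we have $(\rho'/\rho)s_j^\rho\le s_j^{\rho'}\le s_j^\rho$. If $l_j<t<u_j$ and $|d|\le s(t)/2$, then $0<s(t+d)\le\frac32s(t)$ and*

$$\ln\frac{s(t+d)}{s(t)}\ge\frac{s'(t)}{s(t)}\,d-\frac{2d^2}{s(t)^2}.$$

*Proof.* Concavity follows from concavity of the harmonic mean. The other claims, except the last inequality, are immediate from the definition. For that inequality let $\omega=1/s$. When $|d|\le a/2$ we have $\frac1{a+d}\le\frac1a-\frac d{a^2}+\frac{2d^2}{a^3}$. Applying this to the two distances gives $\omega(t+d)\le\omega(t)+\omega'(t)d+2d^2\omega(t)^3$. Divide by $\omega(t)$ and use $\ln\xi\le\xi-1$. ∎

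Earlier analyses decompose a feasible direction into elementary vectors of $\operatorname{null}(A)$, following Tseng and Yun [15] and Necoara and Patrascu [10]. In this way She and Schmidt [14] obtain

$$\mathbb E[f(x^k)]-f^*\le\Big(1-\frac1{|B|\kappa}\Big)^k(f(x^0)-f^*) \tag{7}$$

for uniform sampling from a family $B$ of blocks that covers all elementary vectors. For convex problems, Reddi et al. [13] avoid the exponential dependence on $m$ when there are no bounds. With bounds they treat sum constraints, and their bound is quadratic in the number of blocks. Ghaffari-Hadigheh et al. [4] study larger random blocks for non-convex problems with one equality.

For one sum constraint, Ramesh et al. [12] prove the rate $1-1/((n-1)\kappa)$ for the greedy GS-q rule. They also prove the rate $1-2\mu_1/L$ for steepest descent in the 1-norm, where $\mu_1$ can be of order $\mu/n$. Both rules read all $n$ partial derivatives on every iteration, so their worst-case guarantees again involve $n^2\kappa$ derivatives.

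Cristofari [3] pairs each variable with one variable that is far from its bounds, which is the closest precursor of our reserves. Lee and Yun [6] prove a global linear rate for this method on convex problems, assuming that every point of the level set has an interior coordinate. Their bound also involves $n^2\kappa$ updates when the pairwise constants are comparable. Primal-dual coordinate methods [1, 17] converge linearly on convex problems, with infeasible iterates and rates that depend on a metric subregularity constant.

The factor $|B|$ in (7) cannot be removed by a sharper analysis, or just by using somewhat larger blocks.

**Proposition 1.** *Let $m+1$ divide $n$, and draw blocks independently from any fixed distribution on sets of size at most $\tau\le n$. There is an instance of (1) with $L=\mu=1$ and a non-optimal $x^0$ on which every feasible method that changes only the drawn block and never increases $f$ satisfies*

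$$\mathbb E[f(x^k)]-f^*\ge\big(1-(\tau/n)^{m+1}\big)^k(f(x^0)-f^*).$$

*Proof.* Split the variables into $m+1$ groups of equal size. Require $x\ge0$ and that all groups have the same sum. A transversal is a set with one index from each group. A block contains at most $(\tau/(m+1))^{m+1}$ of the $(n/(m+1))^{m+1}$ transversals. Some transversal $U$ therefore lies in the drawn block with probability at most $(\tau/n)^{m+1}$. Take $x^0=0$ and

$$f(x)=\tfrac12\|x\|^2-\sum_{j\in U}x_j+m\sum_{j\notin U}x_j .$$

Then $f^*<0$ and $D=f-f^*$. If $y$ is feasible and $y_j=0$ for some $j\in U$, the linear part of $f(y)$ is nonnegative. So the method stays at $0$ until a block contains $U$. ∎

### 3.1 Block Selection and Updates

Let $\eta=10^{-3}$ and $W=\min_j(u_j-l_j)$. The method maintains a feasible point $x$, an output point $\hat x$, a scale $\gamma>0$, and reserves $T=(T_0,\dots,T_K)$, each a subset of $\{1,\dots,n\}$. Here $K$ is the least nonnegative integer with

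$$2^{-K}\gamma\le\max\{\gamma/n,\ LW^2\}.$$

Thus $K\le\lceil\log_2n\rceil$, and $K$ does not increase when $\gamma$ decreases. For $r=0,\dots,K$ put

$$\gamma_r=2^{-r}\gamma,\qquad \rho_r=\sqrt{\eta\gamma_r/L},\qquad s_{rj}=s_j^{\rho_r}.$$

Reserve $T_r$ will absorb the moves of coordinates that promise a decrease of about $\gamma_r$.

**Initialization.** Take $x^0\in\mathcal X$ with $l<x^0<u$. Such a point exists once the variables that are constant on $\mathcal X$ are eliminated. We assume $D(x^0)>0$, since otherwise $x^0$ is optimal. Define

$$\bar s_j=\min\Big\{u_j-l_j,\sqrt{D(x^0)/L}\Big\},\qquad \chi=\max\Big\{1,\max_j\frac{\bar s_j}{\operatorname{dist}_j(x_j^0)}\Big\}.$$

Choose a set $J$ of $m$ indices such that $Z=[\bar s_ja_j]_{j\in J}$ is invertible and $\|Z^{-1}\bar s_ia_i\|_\infty\le2$ for all $i$. Column exchanges find such a set, because by Cramer's rule any violation gives an exchange that more than doubles $|\det Z|$. Set $x=\hat x=x^0$, $\gamma=D(x^0)/(20m)$, and $T_r=J$ for all $r$.

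**The model.** Let $c_j=\eta/n$ for $j\in J$ and $c_j=1$ otherwise. This discount allows the reserves to share the indices in $J$. With $\bar\Lambda=m+m\ln(2n)+\ln|\det Z|$, define

$$V(y,T)=\sum_{r=0}^K\gamma_r\Big[\bar\Lambda-\Lambda\big((c_js_{rj}(y_j)a_j)_{j\in T_r}\big)+2\eta|T_r|\Big],\qquad P(y,T)=Q_x(y)+V(y,T). \tag{8}$$

The scale $\gamma$ never increases, so $s_{rj}\le\bar s_j$ throughout. Substituting $R=Z^{-1}/(2n)$ in (5) then shows that every bracket in (8) is nonnegative. The function $P(\cdot,T)$ is closed and strongly convex. We write $\mathcal X_S$ for the points of $\mathcal X$ that agree with $x$ outside $S$.

**One iteration.**

1. *Test.* With probability $1/n$, compute $D(x)$. If it is computed and $D(x)\le10m\gamma$, set $\hat x=x$, halve $\gamma$, discard any reserve beyond the new $K$, and end the iteration.
2. *Balance.* Fix $S=J\cup T_0\cup\dots\cup T_K$. Let $y$ minimize $P(\cdot,T)$ over $\mathcal X_S$. While some member of some reserve has Lewis weight below $\eta$ at $y$, delete it from that reserve and recompute $y$.
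3. *Enter.* Draw a uniformly random set $I$ of $m$ indices. For each $i\in I\setminus S$, minimize $P(\cdot,T')$ over $\mathcal X_{S\cup\{i\}}$, for $T'=T$ and for each $T'$ obtained by adding $i$ to one reserve. Among these pairs and $(y,T)$, let the one with the smallest $P$ be the next state $(x^+,T^+)$.

By Lemma 1(c), the deletions do not increase $P$. Hence $V$ stays finite, and the vectors of every reserve span $\mathbb R^m$. An index outside $J$ is never in two reserves at once.

After Step 2 each reserve has at most $m/\eta$ members, because its weights sum to $m$. Step 3 adds at most one index. So on every iteration

$$|S\cup I|\le1003\,m(K+1)\le\tau:=1003\,m\,(1+\lceil\log_2n\rceil).$$

Including the test, an iteration reads at most $\tau+1$ partial derivatives in expectation. The logarithm disappears from the block size once $\gamma\le LW^2$, and it is never present when $W=\infty$. The method does not use $\mu$.

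## 4 Convergence Analysis

We use $f+V$ as a potential. Adding and deleting members according to a volumetric weight is an idea from Vaidya's cutting-plane method [16], and Lee and Sidford [7] used Lewis weights to build barriers. Here their role is to show that a sampled coordinate either lowers the model of $f$ or enlarges a reserve.

For $x\in\mathcal X$ and $\lambda\in\mathbb R^m$, let $z=\nabla f(x)-A^T\lambda$ and

$$q_j(t)=z_j(t-x_j)+\frac L2(t-x_j)^2,\qquad \phi_j=-\min_{l_j\le t\le u_j}q_j(t)\ge0 .$$

Since $A(y-x)=0$ for $y\in\mathcal X$, we have

$$Q_x(y)=\sum_jq_j(y_j)\ \text{ on }\mathcal X,\qquad D(x)\le\sum_j\phi_j. \tag{9}$$

Write $x_j+t_j$ for the minimizer that defines $\phi_j$. Then $t_j$ lies between $0$ and $-z_j/L$, so

$$Lt_j^2\le|z_jt_j|,\qquad\phi_j\le|z_jt_j|. \tag{10}$$

Consider an iteration that reaches Step 2. Let $T^-$ be its initial reserves and let $(y,T)$ be the result of Step 2. Let $w_{rj}\ge\eta$ be the Lewis weights at $(y,T)$, and let $\delta=P(x,T^-)-P(y,T)\ge0$. We first show that if Step 2 achieves little, then most of $D(x)$ is due to coordinates outside $S$.

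**Lemma 3.** *There is a $\lambda$, determined before $I$ is drawn, such that every member $j$ of a reserve satisfies*

$$q_j'(y_j)=\pi_j,\qquad\text{where }\ \pi_j=\sum_{r:\,j\in T_r}\gamma_rw_{rj}\frac{s_{rj}'(y_j)}{s_{rj}(y_j)}, \tag{11}$$

*and such that $D(x)\le2\delta+5m\gamma+\sum_{i\notin S}\phi_i$.*

*Proof.* Members of reserves have positive weights, so they lie strictly between their bounds. The function

$$F(y')=Q_x(y')-\sum_r\gamma_r\sum_{j\in T_r}w_{rj}\ln s_{rj}(y'_j)$$

is therefore smooth near $y$. By Lemma 1(b), $P(y',T)-P(y,T)\le F(y')-F(y)$ near $y$. So $y$ is a local minimizer of $F$ on the polyhedron $\mathcal X_S$. The optimality conditions give a $\lambda$ with

$$(q_j'(y_j)-\pi_j)(t-y_j)\ge0\quad\text{for all }j\in S\text{ and }l_j\le t\le u_j,$$

where $\pi_j=0$ if $j$ is in no reserve. This implies (11).

Concavity and nonnegativity of the slack give $s'_{rj}(y_j)(t-y_j)\ge-s_{rj}(y_j)$. Thus, for $j\in S$,

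$$q_j(t)\ge q_j(y_j)+\pi_j(t-y_j)\ge q_j(y_j)-\sum_{r:\,j\in T_r}\gamma_rw_{rj}.$$

Minimizing over $t$ and summing over $S$, with $\sum_jw_{rj}=m$ and $\sum_r\gamma_r\le2\gamma$, we get

$$\sum_{j\in S}\phi_j\le-Q_x(y)+2m\gamma .$$

At $y'=(x+y)/2$, every slack is at least half its value at $x$. Monotonicity of $\Lambda$ and Lemma 1(b) give $V(y',T^-)\le V(x,T^-)+2m\gamma\ln2$. Convexity gives $Q_x(y')\le Q_x(y)/2$. The point $y'$ was a candidate in the first minimization of Step 2, so $\delta\ge-Q_x(y)/2-2m\gamma\ln2$. Hence $-Q_x(y)\le2\delta+3m\gamma$, and (9) completes the proof. ∎

We use this $\lambda$ for the rest of the section. The next lemma says that a sampled coordinate delivers a constant fraction of its uncoupled progress $\phi_i$, truncated at $\gamma$.

**Lemma 4.** *If $i\in I\setminus S$ and $\phi_i\ge\gamma/n$, then Step 3 lowers $P$ by at least $\min\{\phi_i,\gamma\}/20000$.*

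*Proof.* Put $\psi=\min\{\phi_i,\gamma\}$, and let $r\le K$ be the largest index with $\gamma_r\ge\psi$. By the definition of $K$,

$$\psi\le\gamma_r\le\max\{2\psi,LW^2\}. \tag{12}$$

*Restoring feasibility.* Slacks written without an argument are evaluated at $y$. For $j\in T_r$ let $v_j=c_js_{rj}a_j$, with $R$ and $p_j$ as in Definition 1. Put $\alpha=\|Ra_i\|$ and $\xi_j=\langle p_j,Ra_i\rangle$. Lemma 1(a) gives

$$a_i=\sum_{j\in T_r}\xi_jv_j,\qquad\sum_{j\in T_r}w_{rj}\xi_j^2=\alpha^2,\qquad|\xi_j|\le\alpha .$$

Suppose that $\alpha|t|\le1/2$ and $l_i\le x_i+t\le u_i$. Define $y(t)$ by adding $t$ to $y_i=x_i$ and adding $d_j=-t\xi_jc_js_{rj}$ to $y_j$ for each $j\in T_r$. Then $Ay(t)=b$. We claim that each $j\in T_r$ satisfies

$$|d_j|\le\frac{s_{r'j}}2\ \text{ whenever }j\in T_{r'},\qquad\sum_{r':\,j\in T_{r'}}\gamma_{r'}w_{r'j}\frac{d_j^2}{s_{r'j}^2}\le\gamma_rw_{rj}t^2\xi_j^2 . \tag{13}$$

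For $j\notin J$, only $r'=r$ occurs, and both claims are immediate. For $j\in J$, Lemma 2 gives $s_{rj}^2/s_{r'j}^2\le\max\{1,\gamma_r/\gamma_{r'}\}\le2n$. The first claim follows because $c_j\sqrt{2n}\le1$. The sum has at most $K+1\le2n$ terms, each at most $\gamma c_j^2t^2\xi_j^2$, and $\gamma\le2n\gamma_r$. So it is at most $4\eta^2\gamma_rt^2\xi_j^2$, and the second claim follows from $w_{rj}\ge\eta$. In particular, $y(t)\in\mathcal X_{S\cup\{i\}}$.

*The cost of the move.* Expand $Q_x$ using (9), and bound the change in $V$ using Lemmas 1(b) and 2. The terms linear in $d_j$ cancel by (11). What remains for each $j\in T_r$ is twice the sum in (13), plus

$$\tfrac L2d_j^2\le\tfrac L2\rho_r^2t^2\xi_j^2\le\tfrac12\gamma_rw_{rj}t^2\xi_j^2 .$$

Summing over $j$ gives

$$P(y(t),T)-P(y,T)\le z_it+\tfrac L2t^2+3\gamma_r\alpha^2t^2. \tag{14}$$

If $T'$ is obtained by adding $i$ to $T_r$, the same calculation with the last term of Lemma 1(b) gives

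$$P(y(t),T')-P(y,T)\le z_it+\tfrac L2t^2+3\gamma_r\alpha^2t^2+2\eta\gamma_r-\gamma_r\ln\big(1+\tfrac23\alpha\,s_{ri}(x_i+t)\big). \tag{15}$$

Since $\phi_i>0$, we have $z_i\ne0$. Let

$$\zeta=\min\{\rho_r,\ (u_i-l_i)/4,\ \eta\gamma_r/|z_i|\}.$$

*Case 1: $\alpha\zeta\ge1/30$.* We add $i$ to the reserve. Take $|t|=1/(30\alpha)\le\zeta$, directed away from the bound nearer to $x_i$, with either direction allowed in a tie. Then $\operatorname{dist}_i(x_i+t)\ge|t|$, so $s_{ri}(x_i+t)\ge|t|/3$. The right side of (15) is at most

$$\gamma_r\Big(\eta+\frac\eta2+\frac1{300}+2\eta-\ln\frac{136}{135}\Big)\le-\frac{\gamma_r}{2000}\le-\frac\psi{2000},$$

where we used $\ln(136/135)\ge1/136$.

*Case 2: $\alpha\zeta<1/30$.* We move $i$ downhill. Let $\bar t=-\psi/z_i$. By (10), $\bar t$ lies between $0$ and $t_i$, so $x_i+\bar t$ is within its bounds and $L\bar t^2\le\psi$. Together with (12), these two facts give $\gamma_r\bar t^2/(u_i-l_i)^2\le2\psi$. Therefore

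$$\frac{\gamma_r\bar t^2}{\zeta^2}\le\max\Big\{\frac\psi\eta,\ 32\psi,\ \frac{\psi^2}{\eta^2\gamma_r}\Big\}\le\frac\psi{\eta^2},\qquad\text{so}\qquad\gamma_r\alpha^2\bar t^2\le\frac{\psi}{900\eta^2}\le1112\,\psi .$$

Take $t=10^{-4}\bar t$. Then $\alpha|t|\le1/2$ because $\psi\le\gamma_r$. The right side of (14) is at most $-10^{-4}\psi+3337\cdot10^{-8}\psi\le-\psi/20000$.

In both cases the pair we constructed is feasible for one of the minimizations in Step 3. ∎

Combining the two lemmas gives the main result.

**Theorem 1.** *Let $f$ be $(L,\tau)$-smooth with $\tau=1003\,m(1+\lceil\log_2n\rceil)$, and let (4) hold. After $k$ iterations of the method in Section 3.1, the output point satisfies*

$$\mathbb E[f(\hat x^k)]-f^*\le18\,\kappa\sqrt{n\chi}\;D(x^0)\Big(1-\frac{\mu}{CnL}\Big)^k,\qquad C=4\cdot10^5. \tag{16}$$

*Proof.* Call an iteration a *halving* if it ends in Step 1, and *regular* otherwise. Set $Y=1$ for a halving. For a regular iteration set

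$$Y=\min\Big\{1,\ \frac{P(x,T^-)-P(x^+,T^+)}{m\gamma}\Big\}\in[0,1].$$

We first show that, conditionally on the past,

$$\mathbb E[Y]\ge\frac1{20000\,n}. \tag{17}$$

If $D(x)\le10m\gamma$, a halving occurs with probability $1/n$. If $D(x)>10m\gamma$, the iteration is regular, and $Y=1$ when $\delta\ge m\gamma$. In the remaining case Lemma 3 gives $\sum_{i\notin S}\phi_i\ge3m\gamma$, and there are two possibilities.

- Some $i\notin S$ has $\phi_i\ge\gamma$. It is drawn with probability $m/n$, and Lemma 4 then gives $Y\ge1/(20000m)$.
- Every $i\notin S$ has $\phi_i<\gamma$. Those with $\phi_i\ge\gamma/n$ have total at least $3m\gamma-\gamma\ge2m\gamma$. Applying Lemma 4 to one uniformly chosen element of $I$ gives $\mathbb E[Y]\ge2/(20000n)$.

This proves (17).

Next consider the nonnegative potential

$$\Psi=\frac{f(x)-f^*+V(x,T)}{m\gamma}.$$

On a regular iteration, (3) gives $f(x^+)+V(x^+,T^+)\le f(x)+P(x^+,T^+)$. Since $P(x,T^-)=V(x,T^-)$, the potential falls by at least $Y$.

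At a halving, (4) gives $f(x)-f^*\le10m\kappa\gamma$ for the old $\gamma$, so $(f(x)-f^*)/(m\gamma)$ rises by at most $10\kappa$. Each slack shrinks by a factor of at most $\sqrt2$, so each bracket in (8) rises by at most $\frac m2\ln2$. Discarding a reserve removes a nonnegative term. In total, $\Psi$ rises by at most $10\kappa+\ln2\le11\kappa$.

If the first $k$ iterations contain $h_k$ halvings, it follows that

$$\sum_{t<k}Y_t\le\Psi_0+12\kappa h_k. \tag{18}$$

We now bound $\Psi_0$. Initially $\rho_r\ge\sqrt{D(x^0)/L}\,/(200n)$, so $s_{rj}(x_j^0)\ge\bar s_j/(600n\chi)$. By the last formula in Lemma 1(a), each bracket in (8) is at most

$$m\ln(1.2\cdot10^6\,n^3\chi)+2\eta m\le m\,(15+3\ln(n\chi)).$$

Also $(f(x^0)-f^*)/(m\gamma)\le20\kappa$. Hence $\Psi_0\le50\kappa+6\ln(n\chi)$.

Let $\beta=\ln2/(12\kappa)$. For $Y\in[0,1]$ we have $e^{-\beta Y}\le1-(1-e^{-\beta})Y\le1-Y/(20\kappa)$. By (17), (18) and successive conditioning,

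$$\mathbb E[2^{-h_k}]\le e^{\beta\Psi_0}\,\mathbb E\Big[e^{-\beta\sum_{t<k}Y_t}\Big]\le18\sqrt{n\chi}\,\Big(1-\frac1{Cn\kappa}\Big)^k .$$

Finally, the initialization and Step 1 maintain $D(\hat x^k)\le20m\gamma=2^{-h_k}D(x^0)$. Applying (4) gives (16). ∎

Thus $O\big(n\kappa\log(n\kappa\chi D(x^0)/\varepsilon)\big)$ iterations give expected error $\varepsilon$. The implied constant does not depend on $m$, $A$ or the bounds.

Our blocks are larger than those in (7), so we also compare the two results at a common constant. Suppose that $f$ is twice continuously differentiable and that $\nabla f$ is $L_0$-Lipschitz on every block of size $m+1$. Suppose also that (4) holds with $L=L_0$, and let $\kappa_0=L_0/\mu$. The entries of the Hessian are bounded by $L_0$, so $f$ is $(\tau L_0,\tau)$-smooth. Shortening the step in (2) by the factor $\tau$ shows that (4) holds at $\tau L_0$ with the same $\mu$. Each constant-factor reduction of the bound (16) therefore costs $O(m^2n\log^2n\cdot\kappa_0)$ partial derivatives. The corresponding cost in (7) is of order $m\binom n{m+1}\kappa_0$.

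## 5 Sequential Minimal Optimization

After multiplying each dual variable by its label, the SVM constraint becomes $\sum_ix_i=b$. For this constraint we can dispense with the reserves, the interior starting point and the large constant. We use smoothness in the form

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L4\|y-x\|_1^2\quad\text{for all }x,y\in\mathcal X. \tag{19}$$

On a pair update this coincides with (3), and it extends from pairs to all directions as in [12]. For an SVM with kernel matrix $G\succeq0$, it holds with

$$L=\tfrac12\max_{i,j}\,(G_{ii}+G_{jj}-2G_{ij}),$$

the usual curvature constant for pair updates. Indeed, any $d$ with zero sum is a convex combination of the vectors $\frac12\|d\|_1(e_i-e_j)$, and $d^TGd$ is convex in $d$.

Without convexity, (19) holds if the entries of the Hessian are bounded by $L/2$ in absolute value. It also holds if $\nabla f$ is $L$-Lipschitz, because $\|d\|^2\le\frac12\|d\|_1^2$ when $d$ has zero sum.

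On each iteration we draw a size $N\in\{2,\dots,n\}$ with

$$\Pr(N\ge j)=\frac1{j-1},\qquad j=2,\dots,n,$$

and then a uniformly random block $S$ of that size. The update is

$$x^+\in\operatorname*{arg\,min}_{y\in\mathcal X_S}\Big\{\langle\nabla f(x),y-x\rangle+\frac L4\|y-x\|_1^2\Big\}. \tag{20}$$

This is the 1-norm steepest descent step of Ramesh et al. [12], restricted to $S$. They show how to compute it by sorting, which here takes $O(N\log N)$ time. It can be carried out as at most $N-1$ feasible transfers between pairs of variables. With probability at least $1/2$ we have $N=2$, and (20) is the projected-gradient SMO step of [14]. The mean block size is $1+\sum_{j=1}^{n-1}1/j\le2+\ln n$.

### 5.1 Convergence with Random Block Sizes

The occasional large block lets one coordinate that needs a long move trade with many coordinates that can each move only a little.

**Theorem 2.** *Let the equality constraint be $\sum_ix_i=b$, and let (4) and (19) hold. From any $x^0\in\mathcal X$, the updates (20) never increase $f$, and*

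$$\mathbb E[f(x^k)]-f^*\le\Big(1-\frac{\mu}{32nL}\Big)^k(f(x^0)-f^*). \tag{21}$$

*Proof.* Fix $x$, and let $\Delta\ge0$ be the negative of the minimum in (20). By (19) and (4), it suffices to prove $\mathbb E[\Delta]\ge D(x)/(32n)$.

*Splitting the coordinates.* For a scalar $\lambda$, take $z_i$ and $t_i$ as in Section 4 and put $\psi_i=|z_it_i|$. Call $\{i\mid z_i>0\}$ and $\{i\mid z_i<0\}$ the two *sides*. The total of $\psi_i$ on each side is continuous in $\lambda$. One total vanishes for large $\lambda$ and the other for small $\lambda$. We can therefore choose $\lambda$ so that both equal the same number $\Gamma$. By (9) and (10), $D(x)\le2\Gamma$.

*Blocks that make progress.* For $\theta>0$, call a block *$\theta$-good* if it contains an index $i$ with $\psi_i\ge\theta$, together with indices from the opposite side whose $\psi_j$ sum to at least $\theta$. We claim that such a block has $\Delta\ge\theta/4$.

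Scale down the move $t_ie_i$ to a vector $d^1$, and the combined move $\sum_jt_je_j$ of the opposite indices to a vector $d^2$, so that $\langle z,d^1\rangle=\langle z,d^2\rangle=-\theta$. By (10), $L\|d^1\|_1^2\le\theta$. Shrink whichever vector has the larger 1-norm until the two norms agree, and let $d$ be their sum. The two vectors have opposite signs, so $x+d\in\mathcal X_S$. Moreover,

$$\langle\nabla f(x),d\rangle=\langle z,d\rangle\le-\theta,\qquad\tfrac L4\|d\|_1^2\le\theta .$$

Evaluating (20) at $x+d/2$ proves the claim.

*The probability of a good block.* For each side, let $\nu_\pm(\theta)$ count its indices with $\psi_i\ge\theta$, and let

$$\Omega_\pm(\theta)=\sum_{i\text{ on that side}}\min\{\psi_i,\theta\}=\int_0^\theta\nu_\pm(t)\,dt .$$

The function $\Omega=\min\{\Omega_+,\Omega_-\}$ is piecewise linear and rises from $0$ to $\Gamma$. For all but finitely many $\theta$, its derivative is the count $\nu$ of a side that attains the minimum. Fix such a $\theta$ with $\nu\ge1$, and say that this side is the positive one. Then $\Omega_-(\theta)\ge\Omega_+(\theta)\ge\theta\nu$.

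Generate $S$ as the first $N$ entries of an independent uniform permutation. Let $N_1$ be the first position of a positive-side index with $\psi_i\ge\theta$. Then $\mathbb E[N_1]=(n+1)/(\nu+1)\le n/\nu$.

Give each negative-side index the mass $\min\{\psi_j,\theta\}$, and give all other indices mass zero. Let $N_2\le n$ be the first position at which the accumulated mass reaches $\theta$. If $\Omega_-(\theta)\le3\theta$, then $\nu\le3$ and $N_2\le3n/\nu$. Otherwise, each draw up to position $N_2$ has conditional expected mass at least

$$\frac{\Omega_-(\theta)-\theta}{n}\ge\frac{2\theta\nu}{3n}.$$

The accumulated mass at position $N_2$ is at most $2\theta$, so optional stopping gives $\mathbb E[N_2]\le3n/\nu$ in this case as well.

The block is $\theta$-good whenever $N\ge\max\{N_1,N_2\}$. By independence and Jensen's inequality,

$$\Pr(4\Delta\ge\theta)\ge\mathbb E\Big[\frac1{N_1+N_2}\Big]\ge\frac{\nu}{4n}=\frac{\Omega'(\theta)}{4n}.$$

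Integrating over $\theta>0$ gives $4\,\mathbb E[\Delta]\ge\Gamma/(4n)\ge D(x)/(8n)$. ∎

The expected number of partial derivatives and pair updates needed to reach expected error $\varepsilon$ is therefore $O(n\log n\cdot\kappa\log(1/\varepsilon))$. The bound (7) gives $O(n^2\kappa\log(1/\varepsilon))$ with the same $\kappa$.

## 6 Discussion

For a fixed number of equality constraints, the coupling costs at most logarithmic factors relative to the standard bound for random coordinate descent. This holds for non-convex objectives, and also when every variable is at a bound at the solution. Theorem 2 applies directly to the probability simplex, while Theorem 1 covers arbitrary coefficients and several equalities, as in the dual of the $\nu$-SVM.

Our bounds count iterations and partial derivatives. These are the relevant measures when a partial derivative is much cheaper than a gradient, as for linear SVMs. With a dense kernel the whole gradient can be maintained at the cost of an update, and greedy rules [12] remain attractive.

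Theorem 1 assumes that its convex subproblems are solved exactly, and its constants are large and have not been optimized. We have not addressed acceleration or support vector identification. We also do not know whether the rate (16) can be attained with blocks of exactly $m+1$ variables and a comparable number of partial derivatives.
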